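# A short proof of the existence and uniqueness of weighted generalized ψ-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barczy and Páles gave necessary conditions and a sufficient condition for the existence of weighted generalized $\psi$-estimators, together with a corresponding theorem for $\psi$-expectation functions. We give a short, self-contained proof of both theorems under their original hypotheses. For fixed parameters $s<t$, one infimum provides a constant $c\ge0$ with $\psi(\cdot,t)\le c\,\psi(\cdot,s)$, and sufficiency follows by integrating this inequality once. The argument also shows that existence for two observations with arbitrary weights implies existence for every sample size, even if $\psi$ does not vanish at its points of sign change.

## 1 Introduction

Many statistical estimators, including the smooth M-estimators of Huber [6], are obtained by solving an equation $\sum_{i=1}^n\psi(x_i,t)=0$ for $t$. If $\psi$ is discontinuous in $t$, there may be no solution. Barczy and Páles [1] therefore defined the generalized $\psi$-estimator as the point where the sum passes from positive to negative values.

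Throughout, $X$ is a nonempty set, $\Theta\subseteq\mathbb R$ is a nonempty open interval, and $\psi:X\times\Theta\to\mathbb R$ is a function. We write $\mathbb N:=\{1,2,\dots\}$ and $\Lambda_n:=[0,\infty)^n\setminus\{(0,\dots,0)\}$. We consider the two problems of [1].

*Problem 1.* When does $t\mapsto\sum_{i=1}^n\lambda_i\psi(x_i,t)$ have a point of sign change for every sample $(x_1,\dots,x_n)\in X^n$?

*Problem 2.* Given an $X$-valued random variable $\xi$, when does $t\mapsto\mathbb E(\psi(\xi,t))$ have a point of sign change?

The two main results of [1], Theorems 2.12 and 3.1 there, address these problems through the monotonicity of the ratios $-\psi(x,\cdot)/\psi(y,\cdot)$. The substantial part is sufficiency. Its proof in [1] first shows that the one-observation estimator is measurable and uses it to split the probability space into three events. It then integrates two product inequalities over pairs of these events, and derives a contradiction from a system of inequalities among four partial expectations.

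Related questions have been studied in economics. Quah and Strulovici [8] proved that sums and integrals of single crossing functions are single crossing under *signed-ratio monotonicity*, of which condition (Q) below is a strict version. Choi and Smith [4] approached this result through Karlin's variation diminishing property. The single crossing property of [8] allows an interval of zeros, so it does not yield a point of sign change (see Example 4.1). Kolotilin, Corrao and Wolitzky [7, Appendix A] proved a strict infinitesimal version for differentiable functions, using their result on the optimality of pairwise signals.

Our method has two close predecessors. Proving an implication between expectations by a pointwise bound $b\le ca$ is the idea of the diffidence theorem of Gollier and Kimball [5]. For $\psi$-estimators, Barczy and Páles [3, Theorem 2.1] separate the logarithmic derivatives $\partial_2\psi/\psi$ by a supremum and an infimum, and integrate the result to obtain a positive function $p$ such that every $p(\cdot)\psi(x,\cdot)$ is decreasing. A similar normalizing factor appears in [7]. Both constructions require differentiability.

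Sections 2 and 3 contain the statements for Problems 1 and 2, and Section 4 gives two examples. The proofs are in Sections 5 and 6, and they use none of the cited results.

The contribution of this note is the proof of Lemma 2.5. No global normalizing factor is needed: one constant for each pair $s<t$ suffices, and it exists without any regularity. Strictness follows because this constant cannot belong to both of the two sets that it separates. The proof treats sums and integrals at once, with no double integration, induction, approximation or reduction to two-point distributions. It also gives Corollary 2.7, which we have not found in the literature. For the necessary conditions we only condense the argument of [1].

## 2 Notions and results on weighted generalized ψ-estimators

The first three definitions are from [1].

**2.1 Definition.** A number $\vartheta\in\Theta$ is a *point of sign change* for $f:\Theta\to\mathbb R$ if $f$ is positive to the left of $\vartheta$ and negative to the right of $\vartheta$.

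There is at most one such point, since between two of them $f$ would be both positive and negative. Hence only existence has to be proved.

**2.2 Definition.** Let $n\in\mathbb N$ and $\boldsymbol\lambda\in\Lambda_n$. The function $\psi$ has the property $[T_n^{\boldsymbol\lambda}]$ if
$$\psi_{\boldsymbol x,\boldsymbol\lambda}(t):=\sum_{i=1}^n\lambda_i\psi(x_i,t),\qquad t\in\Theta,$$
has a point of sign change for every $\boldsymbol x\in X^n$. This point is the *weighted generalized $\psi$-estimator*. If all the weights equal $1$, the property is denoted by $[T_n]$. Under $[T_1]$, the point of sign change of $\psi(x,\cdot)$ is denoted by $\vartheta_1(x)$. The property $[Z_1]$ means that $[T_1]$ holds and $\psi(x,\vartheta_1(x))=0$ for all $x\in X$.

**2.3 Definition.** A number $\ell$ is a *level of increase* for a real function $f$ on an open interval if $f(v)\le\ell\le f(u)$ implies $v\le u$.

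We handle both sign changes and levels of increase through the condition
$$s<t\ \text{ and }\ f(s)\le0\quad\Longrightarrow\quad f(t)<0.\tag{S}$$
By contraposition, $\ell$ is a level of increase for $f$ exactly when $\ell-f$ satisfies (S). The link with sign changes is the following standard fact.

**2.4 Lemma.** *A function $f:\Theta\to\mathbb R$ has a point of sign change if and only if it satisfies (S) and $f(s_0)\ge0\ge f(t_0)$ for some $s_0,t_0\in\Theta$.*

The next lemma is the key step. It uses the following condition on $\psi$, required for all $x,y\in X$ and $s,t\in\Theta$:
$$s<t\ \text{ and }\ \psi(x,s)<0<\psi(y,s)\quad\Longrightarrow\quad\frac{\psi(y,t)}{\psi(y,s)}<\frac{\psi(x,t)}{\psi(x,s)}.\tag{Q}$$

**2.5 Lemma.** *Let $\psi$ satisfy $[T_1]$ and (Q). Let $(\Omega,\mathcal A,\mathbb P)$ be a probability space, and let $\xi:\Omega\to X$ be a map such that $\psi(\xi,t)$ is an integrable random variable for every $t\in\Theta$. Then $t\mapsto\mathbb E(\psi(\xi,t))$ satisfies (S).*

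Under $[T_1]$, by the *ratio functions* of $\psi$ we mean the positive functions
$$r_{x,y}(t):=-\frac{\psi(x,t)}{\psi(y,t)},\qquad t\in(\vartheta_1(x),\vartheta_1(y)),$$
where $x,y\in X$ and $\vartheta_1(x)<\vartheta_1(y)$. We can now state the main theorem.

**2.6 Theorem** (Barczy and Páles [1, Theorem 2.12]). *Let $\psi$ have the property $[T_1]$.*

*(i) If $[T_2^{(\lambda_1,\lambda_2)}]$ holds for some $\lambda_1,\lambda_2>0$, then $\lambda_1/\lambda_2$ and $\lambda_2/\lambda_1$ are levels of increase for every ratio function.*

*(ii) If $[T_n^{\boldsymbol\lambda}]$ holds for some $n\ge2$ and $\boldsymbol\lambda\in(0,\infty)^n$, then the numbers*
$$\frac{\lambda_1+\dots+\lambda_k}{\lambda_{k+1}+\dots+\lambda_n},\qquad k=1,\dots,n-1,$$
*and their reciprocals are levels of increase for every ratio function.*

*(iii) If $[T_n]$ holds for some $n\ge2$, then the numbers $k/(n-k)$, $k=1,\dots,n-1$, are levels of increase for every ratio function.*

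*(iv) If $[T_n]$ holds for infinitely many $n$, then every ratio function is increasing. If, moreover, every $m\in\mathbb N$ divides some $n$ for which $[T_n]$ holds, then all positive rationals are levels of increase for every ratio function.*

*(v) If $[T_2^{\boldsymbol\lambda}]$ holds for all $\boldsymbol\lambda\in\Lambda_2$, then every ratio function is strictly increasing.*

*(vi) If $[Z_1]$ holds and every ratio function is strictly increasing, then $[T_n^{\boldsymbol\lambda}]$ holds for all $n\in\mathbb N$ and $\boldsymbol\lambda\in\Lambda_n$.*

Condition (Q) gives an exact criterion that does not involve $[Z_1]$.

**2.7 Corollary.** *If $\psi$ has the property $[T_1]$, then the following are equivalent:*

*(i) $\psi$ satisfies (Q);*

*(ii) $[T_2^{\boldsymbol\lambda}]$ holds for all $\boldsymbol\lambda\in\Lambda_2$;*

*(iii) $[T_n^{\boldsymbol\lambda}]$ holds for all $n\in\mathbb N$ and $\boldsymbol\lambda\in\Lambda_n$.*

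The equivalence of (ii) and (iii) was obtained under $[Z_1]$ in [1, Corollary 2.13]. Theorems 2.2 and 2.3 of [2] assume both (ii) and the property $[T_n]$ for all $n$. By Corollary 2.7, the latter assumption can be dropped.

## 3 The point of sign change of ψ-expectation functions

The same two lemmas give the second main result of [1].

**3.1 Theorem** (Barczy and Páles [1, Theorem 3.1]). *Let $(X,\mathcal X)$ be a measurable space and let $\xi$ be an $X$-valued random variable. Assume that*

*(i) $\psi$ has the property $[Z_1]$;*

*(ii) every ratio function of $\psi$ is strictly increasing;*

*(iii) $\psi(\cdot,t)$ is measurable for every $t\in\Theta$;*

*(iv) $\mathbb E(|\psi(\xi,t)|)<\infty$ for every $t\in\Theta$;*

*(v) $\mathbb E(\psi(\xi,s_0))\ge0\ge\mathbb E(\psi(\xi,t_0))$ for some $s_0,t_0\in\Theta$.*

*Then $t\mapsto\mathbb E(\psi(\xi,t))$ has exactly one point of sign change in $\Theta$.*

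**3.2 Remark.** The proof uses (i) and (ii) only to obtain $[T_1]$ and (Q). By Corollary 2.7, they may be replaced by the weaker assumption that $[T_2^{\boldsymbol\lambda}]$ holds for all $\boldsymbol\lambda\in\Lambda_2$. This assumption includes $[T_1]$, by taking $\boldsymbol\lambda=(1,0)$. □

## 4 Two examples from estimation theory

**4.1 Example** (Median). Let $X=\Theta=\mathbb R$ and $\psi(x,t)=\operatorname{sign}(x-t)$. Then $[Z_1]$ holds, and (Q) holds with $\le$ in its conclusion. However, $\psi(0,t)+\psi(1,t)=0$ for all $t\in(0,1)$, so $[T_2]$ fails. Thus the strict inequality in (Q) is essential. □

**4.2 Example** (Normal variance). For a normal distribution with mean $0$ and unknown variance $t\in\Theta=(0,\infty)$, the score function on $X=\mathbb R\setminus\{0\}$ is $\psi(x,t)=(x^2-t)/(2t^2)$. It is not monotone in $t$. For $s<t$, the infimum used in the proof of Lemma 2.5, taken over all $x$ with $\psi(x,s)<0$, is
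$$c=\inf_{0<x^2<s}\ \frac{s^2}{t^2}\cdot\frac{t-x^2}{s-x^2}=\frac st .$$
The resulting bound $\psi(x,t)\le c\,\psi(x,s)$ reduces to $x^2/t\le x^2/s$. □

## 5 Proofs for Section 2

**Proof of Lemma 2.4.** Let $\vartheta$ be a point of sign change. If $s<t$ and $f(s)\le0$, then $\vartheta\le s<t$, so $f(t)<0$. The points $s_0,t_0$ exist because $\Theta$ is open.

Conversely, put $\vartheta:=\inf\{s\in\Theta:f(s)\le0\}$. This set contains $t_0$ and, by (S), no point smaller than $s_0$. Hence $\vartheta\in[s_0,t_0]\subseteq\Theta$. If $t<\vartheta$, then $f(t)>0$ by definition. If $t>\vartheta$, then $f(s)\le0$ for some $s<t$, so $f(t)<0$. □

**Proof of Lemma 2.5.** Fix $s<t$, put $a:=\psi(\xi,s)$ and $b:=\psi(\xi,t)$, and assume $\mathbb E(a)\le0$. We must show that $\mathbb E(b)<0$.

By $[T_1]$, we have $b<0$ wherever $a\le0$. So we may assume that the event $P:=\{a>0\}$ has positive probability. Then so does $N:=\{a<0\}$, since $\mathbb E(a)\le0$. Put
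$$c:=\inf_{N}\frac ba\in[0,\infty).$$
By (Q), every value of $b/a$ on $P$ is smaller than every value of $b/a$ on $N$. Thus $b/a\le c$ on $P$ and $b/a\ge c$ on $N$, and equality cannot occur on both sets. Multiplying by $a$, and recalling that $b<0$ where $a=0$, we obtain
$$b\le ca\quad\text{on }\Omega,$$
with strict inequality on all of $P$ or on all of $N$. Therefore $\mathbb E(b)<c\,\mathbb E(a)\le0$. □

**Proof of Theorem 2.6.** In parts (i)–(v), fix a ratio function $r=r_{x,y}$.

(i)–(iii): Parts (i) and (iii) are special cases of (ii), so we prove (ii). Put $\alpha:=\lambda_1+\dots+\lambda_k$ and $\beta:=\lambda_{k+1}+\dots+\lambda_n$. Let $\boldsymbol x$ consist of $k$ copies of $x$ followed by $n-k$ copies of $y$. On the domain of $r$ we have $\psi(y,t)>0$ and
$$\psi_{\boldsymbol x,\boldsymbol\lambda}(t)=\alpha\,\psi(y,t)\Big(\frac\beta\alpha-r(t)\Big).$$
The left side satisfies (S) by Lemma 2.4, hence so does $\beta/\alpha-r$. That is, $\beta/\alpha$ is a level of increase for $r$. Taking $k$ copies of $y$ followed by $n-k$ copies of $x$ gives the same conclusion for $\alpha/\beta$.

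(iv) and (v): Suppose that $u<v$ and $r(v)\le r(u)$. By Definition 2.3, the nonempty interval $[r(v),r(u)]\subseteq(0,\infty)$ contains no level of increase. In case (v) this is impossible, because every positive number is a level of increase by (i). So $r$ is strictly increasing.

In case (iv), the fractions $k/n$ such that $0<k<n$ and $[T_n]$ holds are dense in $(0,1)$. Their images $k/(n-k)$ under the homeomorphism $z\mapsto z/(1-z)$ are dense in $(0,\infty)$, and they are levels of increase by (iii). This forces $r(v)=r(u)$, so $r$ is increasing. For the second claim of (iv), given $p,q\in\mathbb N$, choose a multiple $n$ of $p+q$ for which $[T_n]$ holds. Then (iii) with $k:=np/(p+q)$ gives the level $p/q$.

(vi): We first check (Q). Let $s<t$ and $\psi(x,s)<0<\psi(y,s)$. Then $\psi(x,t)<0$, so the quotient $\psi(x,t)/\psi(x,s)$ is positive, and (Q) is clear if $\psi(y,t)\le0$. If $\psi(y,t)>0$, then $[Z_1]$ gives $\vartheta_1(x)<s<t<\vartheta_1(y)$. Multiplying $r_{x,y}(s)<r_{x,y}(t)$ by the positive number $-\psi(y,t)/\psi(x,s)$ yields (Q).

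Now let $\boldsymbol x\in X^n$ and $\boldsymbol\lambda\in\Lambda_n$, scaled so that $\sum_i\lambda_i=1$. Lemma 2.5, with $\Omega:=\{1,\dots,n\}$, $\mathbb P(\{i\}):=\lambda_i$ and $\xi(i):=x_i$, shows that $\psi_{\boldsymbol x,\boldsymbol\lambda}$ satisfies (S). This function is positive to the left of $\min_i\vartheta_1(x_i)$ and negative to the right of $\max_i\vartheta_1(x_i)$. By Lemma 2.4, it has a point of sign change. □

**Proof of Corollary 2.7.** The last paragraph of the preceding proof uses only $[T_1]$ and (Q), so (i) implies (iii). Clearly (iii) implies (ii). Assume (ii), and let $s<t$ and $\psi(x,s)<0<\psi(y,s)$. The function
$$u\mapsto\frac{\psi(y,u)}{\psi(y,s)}-\frac{\psi(x,u)}{\psi(x,s)}$$
is a combination of $\psi(y,\cdot)$ and $\psi(x,\cdot)$ with positive weights, so it satisfies (S) by Lemma 2.4. It vanishes at $s$, hence it is negative at $t$. This is (Q). □

## 6 Proofs for Section 3

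**Proof of Theorem 3.1.** Assumptions (i) and (ii) imply (Q), as checked in the proof of Theorem 2.6(vi). By (iii) and (iv), Lemma 2.5 applies, so $t\mapsto\mathbb E(\psi(\xi,t))$ satisfies (S). By (v) and Lemma 2.4, this function has a point of sign change, which is necessarily unique. □
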